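# Approximation Limits of Proactive Flow Setup With Few Edge Servers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Proactive flow setup installs rules for mobile users before they change cells, subject to limits on switch memory (TCAM) and link bandwidth. Zeng et al. showed that maximizing the hit ratio is NP-hard, and gave an approximation scheme and a 2-approximation for restricted networks. We study how far such guarantees can extend in networks with $k$ edge servers, assuming $\mathrm P\ne\mathrm{NP}$. Under default routing along one tree per server, the approximation threshold is exactly $k$ for every fixed $k$. Under dynamic routing in directed networks, suppose that the flows have fixed rates $b_1<\dots<b_r$ and are arbitrarily small compared with every link. The threshold then lies between $k\mu/\sqrt2$ and $k\mu$, where $\mu=1+\sum_{j<r}(b_{j+1}-b_j)/(b_{j+1}+b_j)$. It equals $k\mu$ when $r\le3$. For one server and $N$ small flows of arbitrary rates, the best ratio is $\Theta(\log N)$, although either resource limit alone allows a nearly optimal solution.**

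***Index Terms*—Software-defined networking, mobile edge computing, unsplittable flow, hardness of approximation.**

## I. Introduction

Services such as cooperative driving and virtual reality tolerate very little delay. In a software-defined mobile edge network, a user who enters a new small cell must wait while the controller installs forwarding rules. The controller can avoid this wait by installing rules in advance at the cells that the user is likely to enter. Every such reservation consumes both TCAM entries and bandwidth.

Zeng et al. [1] formulated the choice of reservations as maximization of the flow setup hit ratio (FSHR). They considered default routing (the PFSDF problem) and dynamic routing (the PFSDY problem), and ruled out a fully polynomial approximation scheme for each. For PFSDF they gave an approximation scheme on networks of constant size. For PFSDY they gave a heuristic that has ratio 2 on trees with one bottleneck.

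These results leave open whether good guarantees exist on large networks. Two features of edge networks give reason for hope: traffic goes to only a few servers, and a single flow is much smaller than a link. With one server and no TCAM limits, small flows can be routed almost optimally.

In this paper, we show that this hope fails, and we measure by how much. The main contributions are as follows. All lower bounds assume $\mathrm P\ne\mathrm{NP}$ and a fixed number $k$ of servers.

- For dynamic routing of small flows in directed networks, we determine the approximation threshold within a factor $\sqrt2$ for every fixed set of rates, and exactly for every set of at most three rates. The governing quantity $\mu$ is the *magnitude*, in the sense of metric geometry, of the set of logarithms of the rates.
- In particular, the ratio 2 of [1] cannot be extended to all directed networks. With one server and rates $1,4,16$, the threshold is $11/5$. With one server and $N$ small flows of arbitrary rates, the best ratio is $\Theta(\log N)$.
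- For default routing along one tree per server, the threshold is $k$. The lower bound holds with identical flows, identical bidirectional links and minimum-hop routes. Thus two servers already exclude an approximation scheme on large networks.

Section II reviews earlier work, and Section III gives a motivating example. Section IV defines the problems and states the lower bounds, which are proved in the appendices. Sections V and VI give the algorithms. Section VII evaluates the bounds, and Section VIII concludes.

## II. Related Work

We group the closest results into algorithms and lower bounds.

### A. Routing Under Bandwidth and TCAM Limits

Kleinberg [2], Dinitz et al. [3], and Kolliopoulos and Stein [4] gave constant-factor algorithms for unsplittable flows with a common endpoint. Their setting has bandwidth limits only, usually with the *no-bottleneck assumption* that every flow fits on every link. Our final rounding step, which treats groups of similar rates separately, follows [4].

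Cohen et al. [5] studied flow maximization with a limit on the number of paths through each switch. Randomized rounding [6] is nearly optimal when all capacities, including TCAM, exceed the demands by a large logarithmic factor. It gives no such guarantee when tables are almost full.

### B. Lower Bounds for Routing

Guruswami et al. [7] placed copies of the two-disjoint-paths problem [8] at the crossings of a grid. Their construction gives a gap of $k$ for $k$ terminal pairs, which is essentially the one-rate case of our Theorem 2. We use the same device.

The closest work is that of Shepherd and Vetta [9], who adapted the grid to a single sink. They proved polynomial hardness when the no-bottleneck assumption fails. Under that assumption, they proved $\log^{1-\epsilon}n$ hardness for *confluent* flows, whose paths must stay together once they meet. Neither result applies to small flows with freely chosen paths.

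For default routing, we use the PCP theorem [10] and a conflict graph in the style of Feige et al. [11]. We force unique shortest paths by convexity, an idea familiar from distance preservers [12]. The formula for the magnitude of a subset of the line is due to Leinster and Willerton [13].

Unlike the single-sink bounds above, our bound for dynamic routing neither excludes a flow from a link nor forces paths to merge. The hardness comes from the interaction of the two resources. To our knowledge, no superconstant lower bound was known in this setting.

## III. Motivation

Take the rates 50 and 100 Mbps from the example in [1]. Suppose that $m$ slow flows and $m$ fast flows, all equally likely, go to one server through two gateways. Each gateway has $m$ free TCAM entries. The wide gateway has $100m$ Mbps of bandwidth, and the narrow one has $50m$ Mbps. All $2m$ flows fit if the fast flows use the wide gateway and the slow flows use the narrow one.

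Now suppose that the slow flows start on the side of the wide gateway, and that nearly full switches prevent paths from crossing. If no slow flow uses the narrow gateway, then the two gateways carry at most $m$ and $m/2$ flows. Otherwise, every routed fast flow must also use the narrow gateway, so at most $m/2$ fast flows are routed. In both cases at most $3m/2$ flows are set up.

It is NP-hard to decide whether two paths can cross in a directed network. This gives a gap of $4/3$, however large $m$ is. With many rates the gap grows without bound, because slow flows waste the bandwidth of wide gateways while fast flows waste the TCAM of narrow ones.

## IV. Formulation and Analysis

### A. Network Model

We use the model of [1]. The network is a directed graph $G=(V,L)$. Node $u$ has $\mathcal C_u\in\mathbb Z_{\ge0}$ free TCAM entries, and link $e$ has bandwidth $\mathcal C_e>0$. There is one candidate flow for each user and each neighbor of the user's current cell.

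Flow $f$ has a source cell $s_f$, a server $d_f$, a rate $b_f$ and a transition probability $\mathcal P_f$. There are $N$ flows and $k$ servers. The rates belong to a set $B=\{b_1<\dots<b_r\}$ of positive rationals. An instance is **$\delta$-small** if $b_r\le\delta\,\mathcal C_e$ for every link $e$.

### B. Problem Formulation

We select a set $\mathbb D$ of flows to maximize the total FSHR
$$\mathcal R_0+\sum_{f\in\mathbb D}\mathcal P_f ,$$
where $\mathcal R_0$ is the sum of the users' probabilities of staying in their cells. The selected rates on each link $e$ must sum to at most $\mathcal C_e$.

*1) PFSDF:* Each flow follows its given default route, and at most $\mathcal C_s$ selected flows start at cell $s$. The routing is *destination-based* if the routes to each server form a tree directed toward it.

*2) PFSDY:* We choose a path for each selected flow, and at most $\mathcal C_u$ of these paths leave node $u$.

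An $\alpha$-approximation returns at least $1/\alpha$ of the optimum in polynomial time. The *threshold* of a problem is the infimum of the achievable $\alpha$. We ignore $\mathcal R_0$ from now on. It is zero in our hard instances, and it can only improve the ratio of an algorithm.

### C. Problem Analysis

Put $t_0=t_r=1$, and $t_j=(b_{j+1}-b_j)/(b_{j+1}+b_j)$ for $0<j<r$. Define
$$w_j=\frac{t_{j-1}+t_j}{2},\qquad \mu(B)=\sum_{j=1}^r w_j=1+\sum_{j=1}^{r-1}t_j .$$
Let $\kappa(b,b')=\min\{b/b',b'/b\}$. Theorem 4 of [13], applied to the points $\ln b_j$, states that
$$\sum_{j=1}^r w_j\,\kappa(b,b_j)=1\qquad\text{for every } b\in B. \tag{1}$$
Since $t_j=\tanh\big(\frac12\ln(b_{j+1}/b_j)\big)$ for $0<j<r$, we have $\mu(B)\le1+\frac12\ln(b_r/b_1)$. Closely spaced rates approach this bound.

### D. Problem Complexity

***Theorem 1:*** Fix $k\ge2$ and $\epsilon>0$. PFSDF with $k$ servers and destination-based routing is NP-hard to approximate within $k-\epsilon$. This holds even if all links are bidirectional, all rates, bandwidths and probabilities equal 1, and each flow's route is its unique minimum-hop path.

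*Proof:* See Appendix A. □

***Theorem 2:*** Fix $k\ge1$, $\delta\in(0,1]$ and $\epsilon>0$. On $\delta$-small instances with $k$ servers, PFSDY is NP-hard to approximate within

(a) $k\mu(B)-\epsilon$, for every fixed $B$ with at most three rates;

(b) $k\mu(B)/\sqrt2$, for every fixed $B$;

(c) $\frac{k}{12}\log_2N$ for large $N$, when $B$ is part of the input.

*Proof:* See Appendix B. □

## V. Algorithm Design for Default Routing

Standard knapsack rounding [14] matches Theorem 1.

***Theorem 3:*** For every fixed $\epsilon\in(0,1)$, PFSDF with $k$ servers and destination-based routing has a $k/(1-\epsilon)$-approximation.

*Proof:* Some server receives at least $1/k$ of the optimal value, so it suffices to obtain a $1-\epsilon$ fraction of the optimum for each server separately. Discard the flows that are infeasible alone. Round the remaining probabilities down to multiples of $\epsilon\max_f\mathcal P_f/N$. This loses at most an $\epsilon$ fraction of the optimum and leaves $O(N^2/\epsilon)$ possible total values.

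For each node of the server's tree and each value, compute the least total rate of a feasible selection of that value from the node's subtree. For the flows that start at the node itself, use the knapsack recurrence with an extra index that counts flows. From each child's table, delete the entries that exceed the bandwidth of the child's link. Then combine the tables by min-plus convolution. The table at the server gives the rounded optimum. □

## VI. Algorithm Design for Dynamic Routing

### A. Algorithm Design

The algorithm repeatedly solves a problem in which every limit counts paths. A *fractional routing* sends $x_f\in[0,1]$ units of each flow $f$ from its source to its server. These units count toward the limits regardless of the rate $b_f$.

***Lemma 1:*** Suppose that we are given flows to one server, weights $v_f\ge0$, and integer limits on the number of paths that use each link and leave each node. In polynomial time we can select and route flows within these limits. Their total weight is at least $\sum_f v_fx_f$ for every fractional routing within the limits.

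*Proof:* Split each node into an arc that carries its limit, and use the entry of the server as the sink. Add a super-source with an arc of capacity 1 and cost $-v_f$ to $s_f$ for each $f$. A minimum-cost flow can be chosen integral. Decompose it into paths and discard any cycles. □

Fix a rational $\epsilon\in(0,1/2)$. Divide $B$ into groups from the top: if $\beta_i$ is the largest remaining rate, then group $i$ consists of the remaining rates that are at least $\beta_i/(1+\epsilon)$. Then $\sum_i\beta_i\le b_r(1+\epsilon)/\epsilon$.

**Algorithm 1: Flow Setup With a Reference Rate**

For every server $d$ and every $\theta\in B$, build a candidate as follows. Return the best candidate.

1. *Route.* Apply Lemma 1 to the flows to $d$, with weights $\mathcal P_f\min\{1,\theta/b_f\}$, link limits $\lceil\mathcal C_e/\theta\rceil$ and node limits $\mathcal C_u$. Let $W(d,\theta)$ be the weight obtained.
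2. *Thin.* On the path of each routed flow, keep $x_f=(1-2\epsilon)\min\{1,\theta/b_f\}$ units. Let $Z_i(e)$ be the total amount kept from group $i$ on link $e$.
3. *Round.* Apply Lemma 1 to the routed flows of each group $i$, with weights $\mathcal P_f$, link limits $\lceil Z_i(e)\rceil$ and no node limits. The candidate is the union of these solutions.

### B. Algorithm Analysis

***Theorem 4:*** On $\epsilon^2$-small instances of PFSDY, Algorithm 1 is a $k\mu(B)/(1-2\epsilon)$-approximation.

*Proof:* We first check feasibility. Since $x_f\le1$, the limit $\lceil Z_i(e)\rceil$ is at most the number of group-$i$ paths on $e$ in Step 1. Hence no link carries more paths than it did in Step 1, and the TCAM limits hold.

Next, $b_fx_f\le(1-2\epsilon)\theta$ and $\theta\lceil\mathcal C_e/\theta\rceil\le(1+\epsilon^2)\mathcal C_e$. The bandwidth used on $e$ is therefore at most
$$\sum_i\beta_i\big(Z_i(e)+1\big)\le(1+\epsilon)\big[(1-2\epsilon)(1+\epsilon^2)+\epsilon\big]\mathcal C_e\le(1-\epsilon^4)\,\mathcal C_e .$$

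We now bound the value. By Lemma 1, the candidate for $(d,\theta)$ is worth at least $(1-2\epsilon)W(d,\theta)$. Let $\mathbb D^*$ be an optimal selection. Send $\min\{1,b_f/\theta\}$ units along the optimal path of each of its flows to $d$. This fractional routing respects the limits of Step 1, so
$$W(d,\theta)\ge\sum_{f\in\mathbb D^*:\,d_f=d}\mathcal P_f\,\kappa(b_f,\theta).$$
By (1), $\sum_d\sum_jw_jW(d,b_j)$ is at least the optimum. The coefficients are positive and sum to $k\mu(B)$, which proves the ratio. □

Both resources are needed for hardness with one server. Without bandwidth limits, Lemma 1 is exact. Without TCAM limits, we can apply Step 3 to $1-2\epsilon$ times an optimal solution of the linear relaxation, and the same calculation gives ratio $1/(1-2\epsilon)$.

***Theorem 5:*** On 1-small instances with arbitrary rates, PFSDY has a $4k(\lceil\log_2N\rceil+1)$-approximation.

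*Proof:* For $0\le i<\lceil\log_2N\rceil$, put $\theta=b_r2^{-i}$ and form the class of flows with rates in $(\theta/2,\theta]$. An optimal solution has at most $2\mathcal C_e/\theta\le4\lfloor\mathcal C_e/\theta\rfloor$ flows of this class on link $e$. For each server, apply Lemma 1 with link limits $\lfloor\mathcal C_e/\theta\rfloor$ and node limits $\mathcal C_u$. The result is feasible and recovers a quarter of the optimum's value for that class and server.

The remaining flows have total rate at most $b_r$, so they form one more class that needs no link limits. Return the best solution over all classes and servers. □

## VII. Evaluation

Let $\tau(k,B)$ be the limit, as $\delta\to0$, of the threshold of PFSDY on $\delta$-small instances with $k$ servers and rates in $B$. If $\mathrm P\ne\mathrm{NP}$, Theorems 2 and 4 give
$$\frac{k\mu(B)}{\sqrt2}\le\tau(k,B)\le k\mu(B),$$
with equality on the right when $|B|\le3$. Table I evaluates these worst-case bounds for several rate sets.

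**TABLE I. Thresholds for Dynamic Routing of Small Flows**

| Rates $B$ | $\tau(k,B)/k$ |
|---|---|
| $50,\ 100$ | $4/3$ |
| $1,\ 4,\ 16$ | $11/5$ |
| $1,\ 10,\ 100$ | $29/11$ |
| $1,\ 2,\ 4,\dots,1024$ | between $3.06$ and $13/3$ |

## VIII. Conclusion

In the worst case, no efficient algorithm does much better than serving one edge server and, under dynamic routing of small flows, planning for one reference rate. This strategy attains the threshold for destination-based default routing and for dynamic routing with at most three rates.

For four or more rates, a factor of at most $\sqrt2$ remains open. Our hard instances for dynamic routing use one-way links, switches with a single free entry and, in general, unequal probabilities. We do not know whether the logarithmic lower bound holds with symmetric links or equal probabilities.

## Appendix A: Proof of Theorem 1

### A. The Conflicts

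By the PCP theorem [10], there is a constant $\sigma\in(0,1)$ for which the following task is NP-hard. Given a 3-CNF formula with $q$ clauses, distinguish the case in which it is satisfiable from the case in which every assignment violates at least $\sigma q$ clauses.

Fix a large integer $c$. A *question* is a $c$-tuple $Q$ of clauses. An *answer* is an assignment to their variables that satisfies all of them. Create a flow $(h,Q,A)$ for each server $h\in\{1,\dots,k\}$, question $Q$ and answer $A$. Two flows *conflict* in either of the following cases:

- They have the same server and the same question.
- They have different servers, and their answers disagree on a variable.

A satisfying assignment gives $kq^c$ flows without conflicts.

In the unsatisfiable case, take any conflict-free set. Suppose that two servers each receive more than $(1-\sigma/2)^cq^c$ of its flows. The questions of each server then contain more than $(1-\sigma/2)q$ distinct clauses, so more than $(1-\sigma)q$ clauses occur for both servers.

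Consider a variable of such a clause. Both servers have answers that assign it, and every answer of one server agrees with every answer of the other. All these answers therefore give it the same value. The resulting assignment satisfies every common clause, which is a contradiction.

Hence the set has at most $\big(1+(k-1)(1-\sigma/2)^c\big)q^c$ flows. The gap between the two cases tends to $k$ as $c$ grows. It remains to build a network in which two routes share a link exactly when their flows conflict.

### B. The Network

Number the flows $f=1,\dots,N$, and let $h_f$ be the server of $f$. Draw the line
$$\ell_f:\quad y=h_fx+k!\,(Nh_f^2+f).$$
Lines of different slopes meet at integer points with $|x|<X:=k!\,Nk^2$. No three lines meet in a point. If they did, their intercepts would be an affine function of their three distinct slopes. However, the second divided difference of $Nh_f^2+f$ with respect to the slopes is greater than $N-N=0$.

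On $\ell_f$, put the cell $s_f$ at $x=-X$ and an end node $o_f$ at $x=X$. Put a crossing node wherever the lines of two conflicting flows meet. Join consecutive nodes on a line of slope $g$ by a bidirectional link of length $(k^2+g^2)D$, where $D$ is their horizontal distance.

Define $\psi_h(x,y)=(k^2-h^2)x+2hy$. From left to right along such a link, $\psi_h$ increases by
$$\big(k^2+g^2-(g-h)^2\big)D>0 .$$
Thus the length of a path is at least the increase of $\psi_h$ along it. Equality holds only if the path runs rightward along one line of slope $h$.

Let $\Psi$ be the largest value of $|\psi_h|$ over all $h$ and all nodes so far. For each pair $(h,Q)$, add a collector node and join it to server $h$ by a link of length 1. For each flow $f=(h,Q,A)$, join $o_f$ to this collector by a *long link* of length $3\Psi+2-\psi_h(o_f)$.

The route of $f$ follows $\ell_f$, its long link and its collector's link. Its length is $3\Psi+3-\psi_h(s_f)\le4\Psi+3$. A path with two or more long links has length at least $4\Psi+4$. A path from $s_f$ to server $h$ with one long link must use a long link of that server. By the inequality for $\psi_h$, its length is at least $3\Psi+3-\psi_h(s_f)$, with equality only for the route of $f$. Every route is therefore a unique shortest path.

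Multiply all lengths by $N$. Replace each crossing node by a link of length 1, attaching its two left links to one end and its two right links to the other. Each route gains less than $N$ in length. Any other path with the same ends comes from a walk that was longer by at least $N$, so the routes remain unique shortest paths. Finally, subdivide every link into links of length 1. For fixed $k$ and $c$, the network has polynomial size.

Two routes now share a link, in the same direction, exactly when their flows conflict. Routes to the same server meet only at a collector or at the server and then stay together, so they form a tree. Give each flow its own user, who moves to $s_f$ with probability 1. Set all rates, bandwidths and cell TCAM capacities to 1. The feasible selections are then exactly the conflict-free sets. ■

## Appendix B: Proof of Theorem 2

We reduce from the following NP-complete problem [8]. Given a digraph $H$ with distinct nodes $x_1,x_2,x_1',x_2'$, decide whether there are node-disjoint paths from $x_1$ to $x_1'$ and from $x_2$ to $x_2'$.

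### A. Construction

The parameters are positive rationals $n_j,p_j$ for $1\le j\le r$, an integer $m\ge b_r/(\delta b_1)$, and a positive integer $T$ such that every $Tn_j$ is an integer. Let $p^*=\max_jp_j$.

*1) Flows:* For each server and each $j$, create $Tn_j$ *bundles*. Each consists of $m$ flows of rate $b_j$ and probability $p_j/p^*$. Number the flows $1,\dots,N$, first by server and then by increasing rate, keeping each bundle consecutive.

Every flow has its own user and its own source cell, which has TCAM capacity 1. With the remaining probability, the user moves to a cell that is linked to the servers but has TCAM capacity 0. No flow can be set up from that cell, so we omit its flows from the numbering. They at most double $N$. Note that $\mathcal R_0=0$.

*2) Crossings:* There are $N$ *positions*, each with a current end node. Initially, the end node of position $f$ is $s_f$. Take a sequence of $\binom N2$ swaps of adjacent positions that reverses their order.

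For each swap $(i,i+1)$ in turn, add a copy of $H$. Link the end node of position $i$ to $x_1$, and that of position $i+1$ to $x_2$. Link $x_1'$ to a new end node for position $i+1$, and $x_2'$ to a new end node for position $i$. All these nodes have TCAM capacity 1.

*3) Gateways:* Each bundle has a gateway with TCAM capacity $m$. If the bundle has rate $b_j$, we call $b_j$ the rate of the gateway, and we link the gateway to the bundle's server with bandwidth $mb_j$. For each $f$, link the last end node of position $N+1-f$ to the gateway of the bundle of $f$.

All other links have bandwidth $mb_r$, and all links are one-way. The instance is $\delta$-small.

If $H$ is a yes-instance, we use its two disjoint paths in every copy. Each swap is then carried out, and each bundle reaches its own gateway. All numbered flows are routed, for a value of
$$\frac{mT}{p^*}\;k\sum_jp_jn_j. \tag{2}$$

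### B. Solutions of a No-Instance

For $\theta\in B$, let $S(\theta)=\sum_jn_j\min\{\theta,b_j\}$.

***Lemma 2:*** Suppose that $H$ is a no-instance and $\mathbb D\neq\emptyset$ is a feasible selection. Then all flows of $\mathbb D$ have the same server, and some $\theta\in B$ satisfies
$$\sum_{f\in\mathbb D}\max\{\theta,b_f\}\le mT\,S(\theta)+m\theta. \tag{3}$$

*Proof:* After each swap of the construction, every selected path passes through exactly one current end node. Distinct paths occupy distinct positions, because these nodes have TCAM capacity 1.

We claim that the order of the paths never changes. A path that is alone in a copy of $H$ either keeps its position or moves to the adjacent empty one. Two paths in the same copy are node-disjoint, so exchanging their positions would solve $H$. This proves the claim.

The gateways of different servers appear in the opposite order to their source cells. Hence $\mathbb D$ uses only one server.

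Let $g_f$ be the rate of the gateway used by $f$. As $f$ increases through $\mathbb D$, the rate $b_f$ is nondecreasing and $g_f$ is nonincreasing. Moreover, the flows that use any one gateway are consecutive in $\mathbb D$. Put
$$\theta=\max_{f\in\mathbb D}\min\{b_f,g_f\},$$
and let $f^*$ attain the maximum. No flow has both $b_f>\theta$ and $g_f>\theta$. Also, no flow has both $b_f<\theta$ and $g_f<\theta$, since $b_f\ge\theta$ for $f\ge f^*$ and $g_f\ge\theta$ for $f\le f^*$.

Charge $\max\{\theta,b_f\}$ to the gateway used by $f$, and consider a gateway of rate $g$.

- If $g>\theta$, all its flows have rate at most $\theta$. Its TCAM limits its charge to $m\theta$.
- If $g<\theta$, all its flows have rate at least $\theta$. Its bandwidth limits its charge to $mg$.
- If $g=\theta$, one of these two arguments applies unless it carries rates both below and above $\theta$. At most one gateway does so, because each gateway's flows are consecutive. The charge of that gateway is at most $\sum_f(\theta+b_f)\le2m\theta$, where the sum is over its flows.

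Thus each gateway is charged at most $m\min\{\theta,g\}$, apart from a single excess of at most $m\theta$. Summing over the gateways of the server gives (3). □

Define $\Gamma$ as the largest value, over $\theta\in B$, of the fractional knapsack problem
$$\max\sum_jp_jy_j\quad\text{s.t.}\quad\sum_jy_j\max\{\theta,b_j\}\le S(\theta),\quad0\le y_j\le n_j. \tag{4}$$

Let $\eta=1/(Tn_r)$. Since $S(\theta)\ge n_r\theta$, the right side of (3) is at most $(1+\eta)mT\,S(\theta)$. Dividing the number of selected flows of each rate by $(1+\eta)mT$ therefore gives a feasible point of (4). So a no-instance has value at most $(1+\eta)mT\,\Gamma/p^*$. By (2), the gap of the reduction is at least
$$\frac{k\sum_jp_jn_j}{(1+\eta)\Gamma}. \tag{5}$$

For fixed parameters the reduction is polynomial, and increasing $T$ makes $\eta$ arbitrarily small. We may also use real $n_j,p_j$. Rounding them up to rationals within a factor $1+\eta'$ increases $\Gamma$ by at most a factor $(1+\eta')^2$ and does not decrease the numerator of (5).

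In the rest of the proof we choose $p_jn_j=w_j$. The numerator of (5) is then $k\mu(B)$, and it remains to bound $\Gamma$.

### C. At Most Three Rates

Choose $\phi\in B$ with at most one rate on either side of it. Set $p_j=\max\{\phi,b_j\}$ and $n_j=w_j/p_j$. We show that (4) has value at most 1 for each $\theta$, using (1) in every case.

If $\theta=\phi$, the objective equals the left side of the constraint. It is therefore at most $S(\phi)=\sum_jw_j\kappa(\phi,b_j)=1$.

If $\theta=b_1<\phi$, the objective exceeds the left side of the constraint by $(\phi-b_1)y_1$. It is therefore at most
$$b_1\sum_jn_j+(\phi-b_1)n_1=w_1+\sum_{j>1}w_j\frac{b_1}{b_j}=1 .$$

If $\theta=b_r>\phi$, the objective is $\phi\sum_jy_j+(b_r-\phi)y_r$. It is therefore at most
$$\frac{\phi}{b_r}\sum_jn_jb_j+(b_r-\phi)n_r=\sum_{j<r}w_j\frac{b_j}{b_r}+w_r=1 .$$

Hence $\Gamma\le1$, which proves part (a).

### D. Arbitrary Rate Sets

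Let $a_j=\sqrt{b_j}$. Put $z_0=z_r=1$, and $z_j=(a_{j+1}-a_j)/(a_{j+1}+a_j)$ for $0<j<r$. Then $t_j=2z_j/(1+z_j^2)$ for all $j$. The numbers $w_j'=(z_{j-1}+z_j)/2$ are the weights of the set $\{a_1,\dots,a_r\}$, so they satisfy (1) for that set. Choose
$$n_j=w_j'/a_j,\qquad p_j=w_j/n_j .$$

***Lemma 3:*** With these parameters, $\Gamma\le2\ln2+0.026<\sqrt2$.

*Proof:* Fix $\theta=b_i$, and let $\rho_j=\max\{a_i/a_j,\,a_j/a_i\}$. By (1), $S(\theta)=a_i\sum_jw_j'/\rho_j=a_i$. Write $y_j=\xi_jn_j$ with $0\le\xi_j\le1$. Problem (4) becomes the maximization of $\sum_j\xi_jw_j$ subject to $\sum_j\xi_j\rho_jw_j'\le1$. Its value is at most
$$1+\sum_j\max\{0,\;w_j-\rho_jw_j'\}\le1+\sum_j\big[E(z_{j-1},\rho_j)+E(z_j,\rho_j)\big],$$
where
$$E(z,\rho)=\max\Big\{0,\;\frac{z}{1+z^2}-\frac{\rho z}{2}\Big\}.$$

We show that the terms involving $z_i,\dots,z_r$ sum to at most $\ln2-\frac12+0.013$. The terms involving $z_0,\dots,z_{i-1}$ obey the same bound by symmetry, and the lemma follows.

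We have $1=\rho_i<\dots<\rho_r$, and $z_j=(\rho_{j+1}-\rho_j)/(\rho_{j+1}+\rho_j)$ for $i\le j<r$. Let $l\ge i$ be the last index with $\rho_l\le2$. Note that $E(z,\rho)=0$ for $\rho>2$, and $E(z,\rho)\le z(1-\rho/2)$ for $\rho\le2$. For $i\le j<l$, the inequality $2z\le\ln\frac{1+z}{1-z}$ gives
$$E(z_j,\rho_j)+E(z_j,\rho_{j+1})\le2z_j-\frac{\rho_{j+1}-\rho_j}{2}\le\ln\frac{\rho_{j+1}}{\rho_j}-\frac{\rho_{j+1}-\rho_j}{2}.$$
These bounds telescope. With $\rho=\rho_l$ and $z=z_l$, the sum in question is at most
$$\ln\rho-\frac{\rho-1}{2}+E(z,\rho). \tag{6}$$

If $E(z,\rho)=0$, then (6) is at most $\ln2-\frac12$. Otherwise (6) equals
$$\ln\rho-\frac{(1+z)\rho}{2}+\frac12+\frac z{1+z^2}.$$
This expression is largest at $\rho=2/(1+z)$, where it equals $\ln2-\frac12+\chi(z)$ with
$$\chi(z)=\frac{z}{1+z^2}-\ln(1+z),\qquad\chi'(z)=\frac{z(1-3z-z^2-z^3)}{(1+z)(1+z^2)^2}.$$
The cubic factor is decreasing and changes sign in $[0.29,0.30]$, so the maximum of $\chi$ on $[0,1]$ lies in that interval. There $|\chi'|<0.007$, and $\chi(0.3)<0.0129$. Hence $\chi<0.013$. □

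Since the inequality $\Gamma<\sqrt2$ is strict, the gap (5) exceeds $k\mu(B)/\sqrt2$ for small $\eta$ and $\eta'$. This proves part (b).

### E. Growing Rate Sets

Let $r=\lceil\log_2|V(H)|\rceil$ and $b_j=4^j$, and use the parameters of Subsection D. Then $\mu(B)=1+\frac35(r-1)\ge\frac35r$, and $n_j=w_j'2^{-j}$ with $w_j'\in\{\frac13,\frac23\}$.

Take $T=3\cdot2^r$ and $m=\lceil4^r/\delta\rceil$. Every $Tn_j$ is an integer, and $\eta=\frac12$. The number of flows is $O(k8^r/\delta)$, so the reduction is polynomial and $\log_2N\le3r+O(1)$. By Lemma 3, the gap (5) is at least
$$\frac{(3/5)\,kr}{(3/2)\sqrt2}>0.28\,kr .$$
This exceeds $\frac k{12}\log_2N$ when $H$ is large, which we can ensure by adding isolated nodes. This proves part (c). ■
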